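# One Angle per Epoch: Automatic Learning Rate Drop Is Rate-Optimal under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep learning models are usually trained by passing repeatedly over reshuffled data and dropping the learning rate at hand-picked epochs. Teng, Wang and Choromanska proposed timing the drops by the angular velocity, the angle between the displacements of consecutive epochs. Their guarantee concerns convex losses and replaces this angle by a postulated formula. We analyze the measured angle on non-convex losses, for the rule that halves the learning rate whenever the angle exceeds $60^\circ$.

Under smoothness and non-degeneracy assumptions, the iterates converge almost surely to a critical point. The last-iterate error after $K$ epochs is $O(K^{-p/(2p-3)})$, where $p$ is the Łojasiewicz order of that point. The rule is not given $p$, the curvature, the noise level or the horizon, and it never evaluates the loss. For every even $p$, no choice of small learning rates and data orders improves the exponent in the worst case. Manual schedules cannot adapt in this way: one that is optimal for $p=2$ converges only logarithmically for $p=4$. We also prove the observed saturation range of $90^\circ$ to $120^\circ$ for reversible dynamics on any loss.

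## 1 Introduction

The learning rate schedule is among the most expensive hyperparameters of a training run. A late drop wastes epochs at the noise floor, and an early drop slows all later progress. The right time depends on the shape of the loss near a point that the optimizer has not yet found.

AutoDrop (Teng et al., 2021) reads this time off the trajectory. Its authors observed that the angle between consecutive epoch displacements rises while the learning rate is fixed, saturates, and resets after a drop. For the analysis they substituted a deterministic curve for the angle, which makes the drop times deterministic too. This leaves open whether the measured angle carries enough information to schedule the learning rate, and whether it can beat a manual schedule.

We answer both questions positively when the data are reshuffled in every epoch. Reshuffling cancels the gradient noise to first order. With learning rate $\alpha$, an epoch moves the parameters by a gradient term of order $\alpha$ and a random term of order $\alpha^2$. The angle therefore compares the full gradient with the learning rate, although the optimizer never computes that gradient.

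The main difficulty is to show that a drop comes in time. This requires a *lower* bound on the randomness of an epoch, and a way to handle the bias of reshuffling, which is also of order $\alpha^2$. We obtain the first by reversing the data order and by exchanging its two halves. We absorb the second into the loss.

**Definition 1** (Teng et al., 2021). Let $x_k$ be the parameter vector at the start of epoch $k$, and let $s_k=x_{k+1}-x_k$. The *angular velocity* is $\omega_k=\angle(s_k,s_{k-1})$. We set $\omega_k=90^\circ$ if either vector is zero.

Section 2 reviews earlier work and Section 3 studies the saturation level. Section 4 gives the algorithm, Section 5 its guarantees, and Section 6 the lower bounds. Section 7 concludes. The proofs are in the Supplement.

## 2 Related Work

*Convergence diagnostics* reduce the learning rate when successive gradients disagree (Kesten, 1958; Pflug, 1983; Chee and Toulis, 2018). For independent samples, Pesme et al. (2020) proved that Pflug's test triggers prematurely even on quadratics. They proposed a distance-based replacement, and proved rates for an oracle diagnostic that knows the problem constants.

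*Tuned reshuffling* has been studied extensively (Gürbüzbalaban et al., 2021; Mishchenko et al., 2020). Under the Polyak–Łojasiewicz (PL) condition with $n$ components, Ahn et al. (2020) obtain $O(\log^3(nK)/(nK^2))$, with a learning rate that depends on the PL constant and on $K$. For strongly convex losses with Lipschitz Hessian, tuning gives a better dependence on $n$ (Li, 2026). The lower bounds of Rajput et al. (2020) and Cha et al. (2023) concern constant learning rates.

The closest work is Li, Milzarek and Qiu (2023). They prove convergence of the iterates under the Łojasiewicz inequality for polynomially decaying schedules, with weaker regularity assumptions than ours. Our exponents are those their bounds give when the decay is tuned to the limit point. We attain these exponents without that knowledge, prove them optimal, and show that no single manual schedule attains them all.

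*Adaptive incremental methods* may use loss evaluations to decide on a drop (Tseng, 1998; Seccia et al., 2022). Pauwels (2021) obtains the stationarity rate $K^{-2/3}$, up to logarithms, from an AdaGrad-type step. We know of no earlier drop rule for reshuffling that provably adapts to the Łojasiewicz exponent.

*Backward error analysis* supplies one of our tools. Smith et al. (2021) showed that the mean of a reshuffled epoch follows a modified loss, and that the leading random term changes sign when the order is reversed. We use both facts. Our treatment of momentum uses the auxiliary sequence of Yang et al. (2016).

## 3 Motivating Example

Teng et al. study the noisy quadratic model $x_{k+1}=x_k-\alpha A(x_k-c_k)$, with independent $c_k\sim N(0,\Sigma)$ and diagonal $A,\Sigma$. Approximating an expected ratio by a ratio of expectations, they find that the angle saturates between $90^\circ$ and $120^\circ$. This range is exact and has a general cause.

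**Theorem 1.** *Let $(X_t)$ be a stationary reversible Markov chain on $\mathbb R^d$, and let $x_k=X_{2mk}$ for an integer $m\ge1$. If $x_1\ne x_0$ almost surely, then*
$$90^\circ\le \mathbb E\,\omega_k\le120^\circ,\qquad -\tfrac12\le\mathbb E\cos\omega_k\le0 .$$

No moment or convexity assumption is needed. The theorem applies to a stationary Langevin diffusion on any loss, with any epoch length. It also covers the noisy quadratic model when $0\prec\alpha A\preceq I$ and $\Sigma\ne0$. Indeed, one step of that model equals two steps of the reversible Gaussian chain with coefficient $(I-\alpha A)^{1/2}$ and the same stationary law.

A drop rule also needs the angle to be small *before* saturation, and here the sampling scheme matters. Fix $x$ and let $\alpha\to0$. If the $n$ gradients of an epoch are sampled with replacement, the direction of the epoch generally stays random in the limit, so a drop does not reset the angle. Under reshuffling the direction tends to that of $-\nabla f(x)$. This suggests using a fixed threshold below $90^\circ$.

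## 4 Algorithm

Let $f=\frac1n\sum_{i=1}^nf_i$ with $n\ge2$, where each $f_i$ is the loss of one example or one fixed mini-batch. Each epoch visits the indices in a fresh uniformly random order. We write SGD with momentum as
$$y_{t+1}=y_t-\alpha\nabla f_{i_t}(y_t+q_t),\qquad q_{t+1}=\beta q_t+\beta'\alpha\nabla f_{i_t}(y_t+q_t),\tag{1}$$
where $q_0=0$ and $0\le\beta'\le\beta<1$. Plain SGD is the case $\beta=0$. The weights $y_t+q_t$ follow the heavy-ball method if $\beta'=\beta$ and Nesterov's method if $\beta'=\beta^2$, with step size $(1-\beta)\alpha$. The checkpoints are $x_k=y_{nk}$.

> **Algorithm 1: AngleDrop**
>
> **Input:** $x_0$ and $\alpha_0$. For $k=0,1,2,\dots$:
>
> 1. Run one reshuffled epoch of (1) with learning rate $\alpha_k$ to obtain $x_{k+1}$.
> 2. If $k\ge1$ and $\omega_k>60^\circ$, set $\alpha_{k+1}=\alpha_k/2$. Otherwise set $\alpha_{k+1}=\alpha_k$.

AngleDrop uses the same signal as AutoDrop. It tests the level of the angle where AutoDrop tests its change, and it omits the delay and the averaging.

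## 5 Theory

### 5.1 Setting

Let $f^*=\inf f>-\infty$, and let $\mathcal C$ be the set of critical points of $f$. Write $h_k=n\alpha_k$ and $z_i(x)=\nabla f_i(x)-\nabla f(x)$, and define
$$\sigma(x)^2=\frac1n\sum_i\|z_i(x)\|^2,\qquad \nu(x)^2=\frac1n\sum_i\|\nabla^2f(x)z_i(x)\|^2 .$$
Throughout, $C$ denotes universal constants and $c_0$ is a sufficiently small universal constant.

**Assumption 1.** Each Hessian $\nabla^2f_i$ has norm at most $L$ and is $M$-Lipschitz, and $\sigma(x)\le\sigma$ for all $x$.

**Assumption 2.** There are $\gamma,\nu>0$ such that $\nu(x)\ge\nu$ whenever $\|\nabla f(x)\|\le\gamma$. We put $\chi=L\sigma/\nu\ge1$.

If the gradient is bounded away from zero outside a compact set, Assumption 2 says that at each critical point some $\nabla f_i$ lies outside the kernel of the Hessian. The Hessian may be singular or indefinite.

**Assumption 3.** The initial learning rate satisfies
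$$\tau:=h_0\Big(L+\frac{M\sigma}{L\sqrt n}\Big)\le\frac{c_0}{\chi^2},\qquad \frac{h_0L\sigma}{\sqrt n}\le\gamma,$$
and one of the following holds:

- **(a)** $n\ge\chi^2/(c_0(1-\beta))^2$.
- **(b)** $\beta=0$ and $\sigma(\cdot)$ is locally constant on $\mathcal C$, as it is when the critical points are isolated.

Case (a) allows momentum and arbitrary critical sets. Case (b) allows every $n\ge2$.

**Definition 2.** A critical point $x^*$ has *order* $p\ge2$ if, for some $A$ and all $x$ near $x^*$,
$$|f(x)-f(x^*)|\le A\|\nabla f(x)\|^{\frac p{p-1}},\qquad \operatorname{dist}(x,\mathcal C)\le A\|\nabla f(x)\|^{\frac1{p-1}} .\tag{2}$$

The first inequality is the Łojasiewicz gradient inequality with exponent $1-1/p$. Non-degenerate critical points have order 2, and the minimizer of $\|x\|^p$ has order $p$. Every critical point of a real-analytic function has finite order, by the gradient and distance inequalities of Łojasiewicz (1965).

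### 5.2 Convergence analysis of AngleDrop

**Theorem 2.** *Suppose Assumptions 1–3 hold, $f$ is coercive, and every critical point has finite order. Then almost surely the iterates of AngleDrop converge to a critical point $x^*$. If $x^*$ has order $p$, then*
$$|f(x_K)-f(x^*)|=O\big(K^{-\frac p{2p-3}}\big),\qquad \|x_K-x^*\|=O\big(K^{-\frac1{2p-3}}\big).$$
*The implied constants may depend on the problem and on the run.*

The bounds hold for the last iterate at every epoch and contain no logarithms. At a non-degenerate limit the error is $O(K^{-2})$.

Two safeguards remove Assumption 2 and the restriction on $\alpha_0$. The first scales with $\alpha^4$ the small constant that Teng et al. place in the denominator of the cosine. It is related to the step-length test of Seccia et al. (2022).

**Corollary 1.** *Let $\beta=0$ and suppose Assumption 1 holds. Let $f$ be coercive and real-analytic, with isolated critical points. Fix any $\alpha_0>0$ and $b>0$. Halve the learning rate when*
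$$\langle s_k,s_{k-1}\rangle<\tfrac12\big(\|s_k\|\|s_{k-1}\|+b\alpha_k^4\big),$$
*or when the value $2^{-j}\alpha_0$ has been used for $16^j$ epochs. Then the conclusions of Theorem 2 hold.*

Under the PL condition the guarantee can be made explicit. For $\delta\in(0,1)$ put
$$\ell_K=\log\frac{K+2}\delta,\qquad \Gamma_K=\Big(1+\frac{\chi^2}n\Big)\log(2\chi\ell_K).$$

**Theorem 3.** *Suppose Assumptions 1–3 hold, with $\sigma(\cdot)$ constant on $\mathcal C$ in case (b). Suppose also that $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere. With probability at least $1-\delta$, simultaneously for all $K\ge C\chi^2\ell_K^2\Gamma_K$,*
$$f(x_K)-f^*\le\frac{2L}\mu e^{-\mu h_0K/3}\big(f(x_0)-f^*\big)+C\,\frac{L^2\sigma^2\,\ell_K\Gamma_K^2}{\mu^3\,nK^2}.$$

For $n\ge\chi^2$, the second term has the polynomial dependence on $\mu$, $n$ and $K$ of the tuned bound of Ahn et al. (2020). It does not involve $\alpha_0$, so a conservative initial learning rate affects only the exponentially decaying term.

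## 6 Comparison with Other Schedules

For even $n,p\ge2$ and small $a>0$, let $\mathcal P_p$ be the problem on $\mathbb R^2$ with components
$$f_i(u,v)=a\varphi_p(u)+\frac{v^2}2+(-1)^i\big(\sin(u+\tfrac\pi4)+v\big),\qquad \varphi_p(u)=\frac{u^p}{(1+u^2)^{p/2-1}} .$$
Its loss $f=a\varphi_p(u)+v^2/2$ is coercive and analytic. The only critical point is the origin, which has order $p$, and $f^*=0$. Assumptions 1 and 2 hold with $\nu=1$, so Theorem 2 applies for small $\alpha_0$.

**Theorem 4.** *For every even $n$ there is $\bar h>0$ with the following property. For each even $p$, fix $a$ small enough in terms of $n$ and $p$. Run plain SGD on $\mathcal P_p$ from $(1/4,0)$, with arbitrary data orders and any learning rates satisfying $0\le n\alpha_k\le\bar h$.*

1. *There is $c>0$, independent of the orders and learning rates, such that $f(x_K)\ge cK^{-p/(2p-3)}$ for all $K\ge1$.*
2. *Suppose a predetermined schedule gives $f(x_K)=O(K^{-2})$ on $\mathcal P_2$, in expectation or with positive probability. Then on $\mathcal P_p$ with $p\ge4$, the same schedule gives $f(x_K)=\Omega\big((\log K)^{-p/(p-2)}\big)$.*

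Part 1 covers every adaptive rule with learning rates in this range, even one that knows the loss and chooses the data order. The table shows the resulting errors on two of these problems.

| Learning rates | $\mathcal P_2$ | $\mathcal P_4$ |
|---|---|---|
| Any rule | $\Omega(K^{-2})$ | $\Omega(K^{-4/5})$ |
| AngleDrop | $O(K^{-2})$ | $O(K^{-4/5})$ |
| Any manual schedule that is optimal on $\mathcal P_2$ | $O(K^{-2})$ | $\Omega((\log K)^{-2})$ |

## 7 Conclusions

Under reshuffling, one comparison of the angular velocity per epoch yields the optimal convergence exponent on non-convex losses, and no manual schedule has this property. The result has limits. Optimality refers to the exponent of $K$ and not to the dependence on $n$. The limit point is not shown to be a local minimizer. The components must be the same in every epoch, so random data augmentation is not covered.

---

# Supplementary Material

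## A Proof for Theorem 1

Let $\Psi$ be a bounded measurable map from $\mathbb R^d\setminus\{0\}$ to a Hilbert space. By reversibility, $x_0$ and $x_2$ are i.i.d. given $x_1$. Hence
$$I:=\mathbb E\langle\Psi(x_0-x_1),\Psi(x_2-x_1)\rangle=\mathbb E\big\|\mathbb E[\Psi(x_2-x_1)\mid x_1]\big\|^2\ge0 .$$
Likewise $x_1$ and $x_2$ are i.i.d. given the midpoint $X_{3m}$. Let $x'$ be a third conditionally independent copy. Jensen's inequality gives
$$I\le\mathbb E\big\|\mathbb E[\Psi(x_2-x_1)\mid x_1,X_{3m}]\big\|^2=\mathbb E\langle\Psi(x_2-x_1),\Psi(x'-x_1)\rangle .$$
The points $x_1,x_2,x'$ are exchangeable and almost surely distinct. We may therefore average the right side over the three vertices of their triangle.

First take $\Psi(v)=v/\|v\|$, so that $I=-\mathbb E\cos\omega_1$. The cosines of the angles of a triangle sum to at most $3/2$, so $0\le I\le1/2$.

Next take $\Psi(v)=\operatorname{sign}\langle v,\cdot\rangle$ in $L^2$ of the standard Gaussian measure. Sheppard's formula gives $\langle\Psi(v),\Psi(v')\rangle=1-\angle(v,v')/90^\circ$, so $I=\mathbb E\omega_1/90^\circ-1$. The angles of a triangle average to $60^\circ$, so $0\le I\le1/3$. ∎

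## B Proof for Theorem 2

*Stage* $j$ consists of the epochs $t_j\le k<t_{j+1}$ with learning rate $2^{-j}\alpha_0$. We take $t_0=1$, since epoch 0 has no test. Put $g_k=\nabla f(x_k)$ and $\varepsilon_k=h_kL\sigma/\sqrt n$. If $\pi$ is the order in epoch $k$, let
$$B_j=\sum_{i\le j}z_{\pi(i)}(x_k),\qquad W_k=1+\frac{\max_j\|B_j\|}{\sigma\sqrt n}\le2\sqrt n .$$
We omit the index $k$ when it is clear.

Let $R(x)=\sigma(x)^2/4$. Within a stage we use the potential
$$F=f\ \text{ in case (a)},\qquad F=f+\alpha R\ \text{ in case (b)}.$$
Since $\sum_iz_i=0$, we have $\nabla R=\frac1{2n}\sum_i\nabla^2f_i\,z_i$. This field has norm at most $L\sigma/2$ and is $(M\sigma/2+L^2)$-Lipschitz. Hence $F$ is $2L$-smooth, and
$$\|\nabla F-\nabla f\|\le\alpha\|\nabla R\|\le\frac{\varepsilon}{2\sqrt n}.\tag{3}$$

The proof rests on two lemmas, proved in B.2 and B.3. The first shows that a drop is never early, and the second that it is not late.

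**Lemma 1.** *Let $\overline W\ge\max_{i\le k}W_i$. Call epoch $k$ flat if $\|g_k\|\le24\varepsilon_k\overline W$, and steep otherwise. In both cases $\|s_k\|\le2h_k(\|g_k\|+\varepsilon_k\overline W)$.*

1. *If it is steep, then $\|s_k\|\le2h_k\|g_k\|$ and $f(x_{k+1})\le f(x_k)-h_k\|g_k\|^2/2$. If also $k\ge1$, then $\omega_k\le30^\circ$.*
2. *If it is flat, then $\|g_{k+1}\|\le26\varepsilon_k\overline W$.*

**Lemma 2.** *Let $c_1=2^{-13}$. With probability at least $1-\delta/2$, for all $j$ and all $t_j\le k\le t<t_{j+1}$,*
$$c_1h\sum_{i=k}^{t-1}\Big(\|\nabla F(x_i)\|^2+\frac{\varepsilon^2}{\chi^2}\Big)\le F(x_k)-F(x_t)+Ch\varepsilon^2\ell_{j+k-t_j}.\tag{4}$$

**Proof for Theorem 2.** Almost surely (4) holds for some $\delta>0$. Fix such a run and take $\overline W=2\sqrt n$. In a flat epoch, both $g_k$ and $g_{k+1}$ are then $O(h_k)$, and $f$ changes by $O(h_k^3)$.

*Step 1: boundedness.* Since $F$ is bounded below, (4) shows that every stage ends. Applying (4) with $k=t_j$ shows that $f$ exceeds $f(x_{t_j})$ by at most $O(2^{-j})$ during stage $j$. The last epoch of the stage adds at most $O(8^{-j})$, by Lemma 1. Thus $\sup_kf(x_k)<\infty$, and coercivity confines the iterates to a compact set $\mathcal K$. A second use of (4) gives
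$$t_{j+1}-t_j=O(8^j).\tag{5}$$

*Step 2: the loss converges.* Cover $\mathcal C\cap\mathcal K$ by finitely many neighborhoods from Definition 2. Let $\bar p$ be the largest of their orders, let $r=\bar p/(\bar p-1)\in(1,2]$, and let $\mathcal V$ be the finite set of their critical values. Every point of $\mathcal K$ with a small enough gradient lies in one of these neighborhoods.

So for each late flat epoch $k$, both $f(x_k)$ and $f(x_{k+1})$ are within $O(h_k^r)$ of a single value $v(k)\in\mathcal V$. The loss decreases between flat epochs. Hence $v(k)$ is eventually non-increasing, and so eventually equal to a constant $v$.

By Lemma 1, the last epoch of every stage is flat. Given a large $k$, let $k'<k\le k''$ be the nearest flat epochs on either side. Then $h_{k'}\le2h_k$ and $h_{k''}=h_k$, while $f(x_{k''})\le f(x_k)\le f(x_{k'+1})$. Therefore
$$|f(x_k)-v|=O(h_k^r).\tag{6}$$

*Step 3: the potential changes little within a stage.* We claim that
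$$F(x_{t_j})-F(x_{t_{j+1}-1})=O(h^r).\tag{7}$$
In case (a) this follows from (6).

For case (b), we first show that every limit point is critical. Suppose $\bar x$ is a non-critical limit point, and choose a ball of radius $2\varrho$ about it on which $\|\nabla f\|\ge\gamma'>0$. Late epochs that start in this ball are steep. There are infinitely many flat epochs, so the iterates pass infinitely often from within distance $\varrho$ of $\bar x$ to the outside of the ball. By Lemma 1, each late passage lowers $f$ by at least $\gamma'\varrho/4$. This contradicts (6).

Since $s_k\to0$, the limit set is a compact connected subset of $\mathcal C$. Local constancy implies that $R$ takes a single value $R^*$ at all critical points near it. The two points in (7) have gradient $O(h)$, so by (2) they lie within $O(h^{r-1})$ of such critical points. As $R$ is Lipschitz, $\alpha|R-R^*|=O(h^r)$ at both points. Together with (6), this proves (7).

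*Step 4: duration and path length.* Substitute (7) into (4) and add the last, flat, epoch. Since $h^3\ell_j=O(h^r)$, we obtain
$$\sum_{t_j\le i<t_{j+1}}\big(\|\nabla F(x_i)\|^2+h^2\big)=O(h^{r-1}).$$
Thus stage $j$ lasts $O(h^{r-3})$ epochs. By Lemma 1 and (3),
$$\|s_i\|=O\big(h\|\nabla F(x_i)\|+h^2\big)=O\big(\|\nabla F(x_i)\|^2+h^2\big),$$
so the path length of the stage is $O(h^{r-1})$. These lengths are summable over $j$. Hence $x_k$ converges to a point $x^*$, which is critical because there are infinitely many flat epochs.

Let $x^*$ have order $p$. All late iterates satisfy (2) with this $p$, so Steps 2–4 hold with $r=p/(p-1)$ and $v=f(x^*)$. Summing the durations up to the stage that contains $K$ gives $K=O(h_K^{r-3})$, that is,
$$h_K=O\big(K^{-\frac{p-1}{2p-3}}\big).$$
Now (6) gives the rate for the loss. Summing the remaining path lengths gives $\|x_K-x^*\|=O(h_K^{r-1})$, which is the rate for the distance. ∎

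### B.1 Expansion of one epoch

Let $m=\lfloor n/2\rfloor$. We use the Khintchine–Kahane inequality: for independent signs $\epsilon_i$, vectors $a_i\in\mathbb R^d$ and $r\ge2$,
$$\Big\|\sum_i\epsilon_ia_i\Big\|_{L^r}\le\sqrt{r-1}\,\Big(\sum_i\|a_i\|^2\Big)^{1/2}.$$

**Lemma 3.** *Let $\sum_ia_i=0$ and $A^2=\sum_i\|a_i\|^2$. For a uniform permutation $\pi$, let $S_j=\sum_{i\le j}a_{\pi(i)}$. Then for $r\ge2$,*
$$\big\|\max_j\|S_j\|\big\|_{L^r}\le12\sqrt r\,A,\qquad \mathbb P\big(\|S_m\|\ge A/4\big)\ge\tfrac1{1296}.$$

*Proof.* Let $U_i$ be independent and uniform on $[-1,1]$, and let $I$ index the $m$ largest. Then $I$ is a uniform $m$-subset. The values of $\mathbb E[U_i\mid I]$ on $I$ and on its complement differ by $n/(n+1)$. Hence
$$\sum_{i\in I}a_i=\frac{n+1}n\,\mathbb E\Big[\sum_iU_ia_i\Bigm| I\Big].$$
Apply Jensen's inequality, and then the Khintchine–Kahane inequality given the $|U_i|$. This yields $\|S_m\|_{L^r}\le\frac32\sqrt{r-1}\,A$.

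The sequence $S_j/(n-j)$ is a martingale, so Doob's inequality bounds the $L^r$ norm of $\max_{j\le m}\|S_j\|$ by $4\|S_m\|_{L^r}$. Reversing the order gives the same bound for $j>m$, which proves the first claim.

Finally, $\mathbb E\|S_m\|^2=\frac{m(n-m)}{n(n-1)}A^2\ge A^2/4$ and $\mathbb E\|S_m\|^4\le\frac{729}{16}A^4$. The Paley–Zygmund inequality gives the second claim. ∎

In particular, given the past, $W_k$ is sub-Gaussian with a universal constant.

Fix an epoch starting at $x$ and condition on the past. Write $g=\nabla f(x)$, $D=\nabla F(x)$, and
$$G=-\frac sh,\qquad \widetilde G=\frac1n\sum_j\nabla f_{\pi(j)}(x-\alpha B_{j-1}).$$
Let $\bar\pi$ be the reverse of $\pi$, and let $\pi'$ be obtained by moving the first $m$ entries of $\pi$ to the end. Both are uniform, and $W(\bar\pi)=W(\pi)$.

**Lemma 4.** *There is a vector $\xi(\pi)$ such that*
$$\|G-\widetilde G\|\le C\big(\tau\|g\|+\tau\varepsilon W+c_0\varepsilon/\chi\big),\qquad\|\widetilde G-g\|\le\varepsilon W,\tag{8}$$
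$$\|\widetilde G-D+\xi\|\le\tau\varepsilon W^2+c_0\varepsilon/\chi,\tag{9}$$
$$\xi(\bar\pi)=-\xi(\pi),\qquad \xi(\pi)-\xi(\pi')=\alpha\nabla^2f(x)B_m .\tag{10}$$

*Proof.* We may assume $\tau\le1/40$. Put $B^*=\max_j\|B_j\|$. Then $L\alpha B^*\le\varepsilon W$, which gives the second bound in (8).

*The second-order term.* Let $H_i=\nabla^2f_i(x)$ and $Y(\pi)=\sum_{i<j}H_{\pi(j)}z_{\pi(i)}$. Taylor's theorem gives
$$\Big\|\widetilde G-g+\frac\alpha nY\Big\|\le\frac M2(\alpha B^*)^2\le\tau\varepsilon W^2.\tag{11}$$
Since $\sum_iz_i=0$,
$$Y(\pi)+Y(\bar\pi)=\sum_{i\ne j}H_jz_i=-2n\nabla R(x).$$
Hence $\xi=\frac\alpha nY+\alpha\nabla R(x)$ changes sign under reversal, and (11) implies (9). In case (a) this last step also uses $\alpha\|\nabla R\|\le c_0\varepsilon/\chi$, which follows from (3).

Passing from $\pi$ to $\pi'$ changes only the pairs with one index in each half. They contribute $\sum_{j>m}H_{\pi(j)}B_m$ to $Y(\pi)$ and $-\sum_{j\le m}H_{\pi(j)}B_m$ to $Y(\pi')$. The difference is $n\nabla^2f(x)B_m$, which proves (10).

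*The first bound in (8) for $\beta=0$.* Index the iterates from the start of the epoch, and let $Q=\max_j\|y_j-x\|$. By smoothness,
$$\|y_j-x+\alpha jg+\alpha B_j\|\le hLQ.$$
Thus $Q\le2(h\|g\|+\alpha B^*)$, and
$$\|G-\widetilde G\|\le L(h\|g\|+hLQ)\le2hL(\|g\|+\varepsilon W).\tag{12}$$

*Momentum.* If $\beta>0$ we are in case (a). Put $T=1/(1-\beta)$, so that $T\le c_0\sqrt n/\chi$ and $\beta^n\le1/8$. Let $E=\|g\|+\sqrt n\sigma$, which bounds every $\|\nabla f_i(x)\|$. We show by induction that $\|q_0\|\le16\alpha TE$ at the start of each epoch.

Let $V$ and $\bar V$ be the maximum and the mean of the norms of the gradients used in the epoch. By (1),
$$\|y_j-x\|\le h\bar V,\qquad\|q_j\|\le\beta^j\|q_0\|+\alpha TV.$$
Hence $V\le(1+16\tau)E+2\tau V$, so $V\le2E$ and $\|q_n\|\le4\alpha TE$. The full gradient changes by at most $\tau V$ over the epoch, so each of $E$ and $\alpha$ shrinks by at most a factor of 2. This completes the induction.

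The mean $P=\frac1n\sum_{j<n}\|q_j\|$ satisfies
$$P\le\frac Tn\|q_0\|+\alpha T\bar V\le\alpha T\big(16(\|g\|+\sigma)+\bar V\big).$$
Also $\bar V\le\|g\|+\sigma+L(h\bar V+P)$. It follows that $\bar V\le2(\|g\|+\sigma)$ and $P\le18\alpha T(\|g\|+\sigma)$.

Compare $(y_j)$ with the momentum-free epoch from $x$ in the same order. Their largest distance $Q'$ satisfies $Q'\le hL(Q'+P)$. Momentum therefore changes $G$ by at most
$$2LP\le36\tau\|g\|+36c_0\varepsilon/\chi.$$
Adding this to (12) proves (8). ∎

### B.2 Proof for Lemma 1

For small $c_0$, (8) gives
$$\|G_k-g_k\|\le\|g_k\|/20+2\varepsilon_kW_k .\tag{13}$$
This implies the general bound on $\|s_k\|$. It also implies
$$\|g_{k+1}-g_k\|\le\tau\|G_k\|\le(\|g_k\|+\varepsilon_kW_k)/20,$$
which proves part 2. Apply both inequalities to epoch $k-1$ and use $\varepsilon_{k-1}\le2\varepsilon_k$. This gives
$$\|G_{k-1}-g_k\|\le\|g_k\|/8+6\varepsilon_k\overline W.\tag{14}$$

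In a steep epoch we therefore have $\|G_k-g_k\|\le\frac2{15}\|g_k\|$ and $\|G_{k-1}-g_k\|\le\frac38\|g_k\|$. So $\omega_k\le\arcsin\frac2{15}+\arcsin\frac38<30^\circ$. The first of these bounds also gives $\|s_k\|\le2h_k\|g_k\|$ and
$$f(x_{k+1})-f(x_k)\le-h_k\langle g_k,G_k\rangle+\tfrac12h_k\tau\|G_k\|^2\le-\tfrac12h_k\|g_k\|^2 .\qquad∎$$

### B.3 Proof for Lemma 2

**Lemma 5.** *If $k\ge1$ and $\|D\|\le\varepsilon/(32\chi)$, then $\omega_k>60^\circ$ with conditional probability at least $\rho_0=1/10368$.*

*Proof.* By (3), $\|g\|\le\varepsilon\le\gamma$, so $\nu(x)\ge\nu$. Apply Lemma 3 to $a_i=\nabla^2f(x)z_i$. Since $\alpha\sqrt n\,\nu=\varepsilon/\chi$, (10) gives
$$\mathbb P\big(\|\xi(\pi)-\xi(\pi')\|\ge\varepsilon/(4\chi)\big)\ge1/1296.$$
Both orders are uniform, so $\mathbb P(\|\xi\|\ge\varepsilon/(8\chi))\ge1/2592$.

By (8) and (9), $\|G-D+\xi\|\le e:=Cc_0\varepsilon W^2/\chi$, and $e$ is unchanged by reversal. For small $c_0$, Markov's inequality gives $\mathbb P(e\ge\varepsilon/(48\chi))\le1/5184$. Thus, with probability at least $1/5184$,
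$$\|\xi\|>2\|D\|+3e.\tag{15}$$

Suppose that $\pi$ and $\bar\pi$ both give $\omega_k\le60^\circ$. Then $G(\pi)$ and $G(\bar\pi)$ lie within $60^\circ$ of the fixed vector $-s_{k-1}$. Projecting onto that direction gives
$$\|G(\pi)-G(\bar\pi)\|\le\|G(\pi)\|+\|G(\bar\pi)\|\le2\|G(\pi)+G(\bar\pi)\| .$$
By (10), this implies $2\|\xi\|-2e\le4\|D\|+4e$, which contradicts (15). So whenever (15) holds, at least one of $\pi,\bar\pi$ causes a drop. Both are uniform, and the claim follows. ∎

**Proof for Lemma 2.** Condition on the past of an epoch $k\ge1$, and put
$$\zeta=\frac{\|D\|}\varepsilon,\qquad X=\frac{F(x_{k+1})-F(x_k)}{h\varepsilon^2}+c_1(\zeta^2+\chi^{-2}),\qquad Z=-\frac{\langle D,\widetilde G-\mathbb E\widetilde G\rangle}{\varepsilon^2}.$$
Here $F$ is the potential for the learning rate of epoch $k$. The variable $Z$ is centered, and $|Z|\le\zeta(W+\mathbb EW)$ by (8).

By (10), $\mathbb E\xi=0$, so (9) gives $\|\mathbb E\widetilde G-D\|\le Cc_0\varepsilon/\chi$. By (13), $\|G\|\le C\varepsilon(\zeta+W)$. Insert these bounds and (8) into
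$$F(x_{k+1})-F(x_k)\le-h\langle D,G\rangle+h\tau\|G\|^2.$$
Using $\tau\le c_0/\chi^2$, we obtain
$$X\le-(1-c_1-Cc_0)\zeta^2+Z+(c_1+Cc_0W^2)/\chi^2 .$$

Since $W$ is sub-Gaussian, for all small $\eta>0$ we have $\mathbb Ee^{\eta Z}\le e^{C\eta^2\zeta^2}$ and $\mathbb Ee^{\eta W^2}\le e^{C\eta}$. By Cauchy–Schwarz there is a universal $\eta_0>0$ such that, for small $c_0$,
$$\log\mathbb Ee^{\eta X}\le\eta\big(-\zeta^2/4+2c_1/\chi^2\big),\qquad0<\eta\le\eta_0.\tag{16}$$

Fix $\eta=\min\{\eta_0/2,\rho_0\}$. We claim that
$$\mathbb E\big[e^{\eta X}\mathbf 1\{\text{no drop}\}\big]\le1 .$$
If $\zeta\ge1/(32\chi)$, the right side of (16) is non-positive. Otherwise Cauchy–Schwarz, (16) and Lemma 5 bound the expectation by $e^{2\eta c_1}(1-\rho_0)^{1/2}\le1$.

Fix $j,l\ge0$ and start at the stopping time $k=t_j+l$, on the event that it lies in stage $j$. By the claim,
$$\exp\Big(\eta\sum_{i=k}^{t-1}X_i\Big)\mathbf 1\{t<t_{j+1}\},\qquad t\ge k,$$
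is a non-negative supermartingale starting at 1. By Ville's inequality, it ever exceeds $2(j+l+2)^4/\delta$ with probability at most $\delta/(2(j+l+2)^4)$. These probabilities sum to less than $\delta/2$. Taking logarithms gives (4). ∎

### B.4 Proof for Corollary 1

Use the potential of case (b). Fix any $\chi>\max\{1,28n^{7/2}L^2\sigma^2/b\}$. The cap on the stage length ensures that $h(L+M\sigma/(L\sqrt n))\le c_0/\chi^2$ after finitely many epochs, and we consider only later stages.

Assumption 2 was used only in Lemma 5, which we now reprove. Let $\|D\|\le\varepsilon/(32\chi)$. With probability at least $1/2$ we have $e<\varepsilon/(48\chi)$. On this event there are two cases.

- If $\|\xi\|\ge\varepsilon/(8\chi)$, then (15) holds, and one of $\pi,\bar\pi$ causes a drop.
- Otherwise $\|G_k\|\le\varepsilon/\chi$, while $\|G_{k-1}\|\le14\sqrt n\,\varepsilon$ by (14). Then $\|s_k\|\|s_{k-1}\|\le28\sqrt n\,h^2\varepsilon^2/\chi<b\alpha^4$, which causes a drop.

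So a drop has probability at least $1/4$. Additional drops only stop the supermartingale earlier, and Lemma 2 remains valid.

Choose the constant $\overline W\ge2\sqrt n$ large enough that (13) and (14) give $\|s_k\|\|s_{k-1}\|\ge2b\alpha^4$ in every steep epoch. Since $\cos30^\circ>3/4$, the modified angle test never triggers in such an epoch.

Step 1 of the proof for Theorem 2 now applies. By (5), the cap $16^j$ is reached only finitely often, so every late stage ends with a flat epoch. Steps 2–4 apply unchanged. ∎

## C Proof for Theorem 3

By Lemmas 2 and 3, with probability at least $1-\delta$ both (4) and $W_k^2\le C\ell_k$ hold for all indices. Work on this event. Fix $K$, and put $\ell=\ell_K$, $\overline W^2=C\ell$, $K'=\lfloor K/2\rfloor$ and $\Delta_k=f(x_k)-f^*$. By Lemma 1 and the PL condition,
$$\Delta_{k+1}\le(1-\mu h_k)\Delta_k\ \text{ if }k\text{ is steep},\qquad \Delta_{k+1}\le\frac{(26\varepsilon_k\overline W)^2}{2\mu}\ \text{ if }k\text{ is flat}.\tag{17}$$

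*Case 1: epochs $0,\dots,K'$ are all steep.* None of them causes a drop, so $\Delta_{K'}\le e^{-\mu h_0K'}\Delta_0$. Moreover $(24\varepsilon_0\overline W)^2<\|g_{K'}\|^2\le2L\Delta_{K'}$. By (17) and $\mu\le L$, we get $\Delta_K\le2(L/\mu)\Delta_{K'}$. Since $K'\ge K/3$, this is at most the first term of the bound.

*Case 2: one of these epochs is flat.* For $K'<k\le K$, the latest flat epoch before $k$ has learning rate at most $2\alpha_k$. So (17) gives
$$\Delta_k\le C\ell\varepsilon_k^2/\mu .\tag{18}$$
It remains to bound $h_K$. Fix a stage, let $F^*$ be the common value of $F$ on $\mathcal C$, and define
$$U_k=F(x_k)-F^*+\frac{\varepsilon^2}\mu\Big(\frac1n+\frac1{\chi^2}\Big).$$
The PL condition implies the standard growth bound $\operatorname{dist}(x_k,\mathcal C)^2\le2\Delta_k/\mu$. Together with (3), this gives
$$|F(x_k)-F^*-\Delta_k|\le\frac{\Delta_k}2+\frac{\varepsilon^2}{4n\mu}.$$
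Put $\lambda=1+\chi^2/n$. For the indices of this stage in $(K',K]$, it follows that
$$\frac{\varepsilon^2}{\mu\chi^2}\le U_k\le\frac{C\ell\varepsilon^2}\mu,\qquad \mu U_k\le3\lambda\Big(\|\nabla F(x_k)\|^2+\frac{\varepsilon^2}{\chi^2}\Big).$$
For any two such indices $k\le t$, (4) therefore yields
$$\sum_{i=k}^{t-1}U_i\le NU_k,\qquad N=C\lambda\Big(\frac1{\mu h}+\chi^2\ell\Big).$$
Thus $U$ falls to half its current value within $\lceil2N\rceil$ epochs, unless these indices run out first. It can do so at most $\log_2(C\ell\chi^2)$ times. Hence the stage contains at most $C\Gamma_K(1/(\mu h)+\chi^2\ell)$ indices of $(K',K]$.

Let $K$ lie in stage $J$. Summing over the stages gives
$$\frac K2\le C\Gamma_K\Big(\frac1{\mu h_K}+(J+1)\chi^2\ell\Big).$$
If $J\le\log_2K$, the hypothesis on $K$ makes the second term at most $K/4$. If $J>\log_2K$, then $h_K\le h_0/K\le1/(\mu K)$. In both cases $h_K\le C\Gamma_K/(\mu K)$. Substituting this into (18) proves the theorem. ∎

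## D Proof for Theorem 4

The second and third derivatives of $\varphi_p$ are bounded, and for $u\ge0$,
$$0\le\varphi_p'(u)=\frac{u^{p-1}(p+2u^2)}{(1+u^2)^{p/2}}\le pu^{p-1}.$$
Choose $a$ so that $ap$, $a\sup|\varphi_p''|$ and $a\sup|\varphi_p'''|$ are at most $1/(20n)$.

The coordinate $u$ evolves independently of $v$, on a one-dimensional problem with $L,M\le2$ and $\sigma\le1$. The derivations of (11) and (12) use only Assumption 1 and a small $h$. For every order they give
$$u_{k+1}=u_k-hg+\alpha^2Y+O(h^2|g|+h^3),\qquad g=a\varphi_p'(u_k),$$
with an implied constant that depends only on $n$.

Put $\psi(u)=\sin(u+\pi/4)$ and $\epsilon_j=(-1)^{\pi(j)}$. The signs sum to zero, so $\sum_{i<j}\epsilon_i\epsilon_j=-n/2$. Also $\psi'\psi''=-\frac12\cos2u$. For $0\le u\le1/2$, therefore,
$$Y=\sum_{i<j}(a\varphi_p''+\epsilon_j\psi'')\,\epsilon_i\psi'\ge\frac n4\cos2u-\frac n{40}\ge\frac n{10}.$$
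Hence there is $\bar h\le1$, depending only on $n$, such that for every order and every $h_k\le\bar h$,
$$u_{k+1}\ge u_k-2ap\,h_ku_k^{p-1}+\frac{h_k^2}{20n}\qquad\text{if }0\le u_k\le\tfrac12.\tag{19}$$
Since $|g|\le|u_k|/(20n)$, we may also choose $\bar h$ so that $u_k>1/2$ implies $u_{k+1}\ge1/4$.

*Part 1.* Minimizing the right side of (19) over $h_k$ gives
$$u_{k+1}\ge u_k-20n(ap)^2u_k^{2p-2}\ge u_k-u_k^{2p-2}/40.$$
So $u_k$ stays positive. For a constant $C_p$ depending only on $p$, every epoch satisfies
$$u_{k+1}^{-(2p-3)}\le\max\big\{4^{2p-3},\,u_k^{-(2p-3)}+C_p\big\}.$$
Thus $u_K\ge(4^{2p-3}+C_pK)^{-1/(2p-3)}$. The claim follows from $f(x_K)\ge a\varphi_p(u_K)$.

*Part 2.* On $\mathcal P_2$, define the deterministic sequence
$$w_0=0,\qquad w_{k+1}=\min\Big\{\tfrac14,\ (1-4ah_k)w_k+\frac{h_k^2}{20n}\Big\}.$$
By induction, $u_k\ge w_k$ for every sequence of orders. Since $f(x_K)\ge aw_K^2$, the hypothesis forces $w_K=O(1/K)$. In particular, the minimum is eventually attained by its second argument.

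Let $S=\sum_{K\le k<2K}h_k$. For large $K$, summing the recursion over this range gives $\sum_{K\le k<2K}h_k^2=O((1+S)/K)$. Cauchy–Schwarz then gives $S^2=O(1+S)$, so $S=O(1)$. Summing over dyadic ranges yields
$$\sum_{k<K}h_k=O(\log K).$$

Now run the same schedule on $\mathcal P_p$ with $p\ge4$. Dropping the last term of (19) gives
$$u_{k+1}^{-(p-2)}\le\max\big\{4^{p-2},\,u_k^{-(p-2)}+C_ph_k\big\}.$$
Hence $u_K^{-(p-2)}=O(\log K)$, and $f(x_K)=\Omega\big((\log K)^{-p/(p-2)}\big)$. ∎
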